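# Bayesian Networks Specified Using Quantifiers and Aggregators: Polylogarithmic Posterior Sampling versus Cryptographic Hardness on Typical Evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of sampling the joint posterior of a fixed relational Bayesian network when some relations are fully observed and the observations come from the network itself. For every network in function-free first-order logic, each atom of one consistent sample, within total variation $\varepsilon$ of the posterior, can be produced in time polynomial in $\log N$ and $\log(1/\varepsilon)$, where $N$ is the domain size. This holds for large $N$, for $\varepsilon\ge e^{-cN}$, and for all evidence outside a set of probability $\varepsilon$. We then extend the language with any test on a single count, or any Presburger-definable test on several counts. Either the test is already first-order, or approximate inference on typical evidence becomes intractable for some network on infinitely many domain sizes. The hardness assumes a logspace pseudorandom generator and the hardness of noisy linear equations over prime fields.

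## Introduction

A relational Bayesian network describes a population of any size $N$ by a few independent random relations and a few logical definitions. Cozman and Mauá (2015) proposed to measure the cost of inference by the language of these definitions, and asked for an account of expressivity and complexity comparable to the one available in logic. Worst-case analysis draws the border very early. With a fixed network and evidence on binary relations, inference is already #P-hard for a fragment of the description logic $\mathcal{EL}$ (Cozman and Mauá 2015; 2018; see also Van den Broeck and Darwiche 2013).

Such lower bounds use evidence designed by an adversary. Yet a Bayesian network is itself a claim about how evidence arises. In this paper we take that claim at face value: we fix a network, let it generate a world, reveal some relations in full, and ask for a sample of everything else. We find that the border then lies at first-order logic.

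Our first result is that every first-order network can be inverted, on all but a small fraction of its evidence. The inversion is local, so $N$ may be given in binary notation: each atom of one approximate posterior sample is obtained in polylogarithmic time from polylogarithmically many observations. The probability of typical evidence can also be approximated, with small relative error, in time polynomial in $N$. There is no restriction on arities or on the number of logical variables, and no identifiability assumption.

Our second result is a converse for aggregators, such as parity, majority and mode. We consider all tests on one count and all Presburger-definable tests on several counts. Under two cryptographic assumptions, each such test that is not first-order allows a network to conceal a bit. That is, for infinitely many $N$, typical evidence settles the bit, but no efficient algorithm can guess it.

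The closest earlier positive results concern latent *unary* attributes. Planted colorings can be found efficiently (Dyer and Frieze 1989), and the posterior of a dense block model concentrates on a bounded number of equivalent labelings (Mariadassou and Matias 2015). With latent relations of higher arity, the posterior may have exponentially many separated modes. The zero-one law, applied to these networks by Cozman and Mauá (2019), removes the quantifiers but leaves this difficulty untouched. Our lower bounds combine randomized encodings (Applebaum, Ishai, and Kushilevitz 2006) with ideas used to interpret arithmetic in random graphs (Shelah and Spencer 1988; Haber et al. 2025).

After fixing notation and the specification scheme, we analyze the posterior of a first-order network, turn the analysis into a sampler, and then treat aggregators.

## Basic Concepts

Write $[n]=\{1,\dots,n\}$ and $S+v=S\cup\{v\}$. A function of $n$ is *exponentially small* if it is at most $Ke^{-cn}$ for constants $K,c>0$. Constants may depend on the network. *Distance* means total variation distance.

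When $v$ is a value of a discrete variable $V$, we abbreviate $\mathbb P(V=v)$ by $\mu(v)$. Thus $\mu(V)$ is the probability of the value that $V$ happens to take. We use $\mu(V|W)$ in the same way. Algorithms may toss coins of rational bias; each toss can be simulated to error $2^{-t}$ with $t$ fair coins.

Two sequences of distributions, indexed by $N$, are *indistinguishable* if every polynomial-size circuit family tells them apart with advantage $N^{-\omega(1)}$. Our lower bounds use the following assumptions.

- $\mathsf{PRG}$: some function $g$, computable in logarithmic space, maps $N$ bits to $N+1$ bits, and $g(u)$ for uniform $u$ is indistinguishable from uniform. This is a uniform version of an assumption of Applebaum, Ishai, and Kushilevitz (2006).
- $\mathsf{LPN}_p$, for a prime $p$: the following holds for some rational $\eta\in(0,1)$. Draw $A\in\mathbb F_p^{N^2\times N}$ and $u\in\mathbb F_p^N$ uniformly. Obtain $y$ from $Au$ by replacing each entry, independently with probability $\eta$, by a uniform element. Then $(A,y)$ is indistinguishable from uniform (Blum et al. 1993; Ishai, Prabhakaran, and Sahai 2009).

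An assumption of this kind is to be expected, as efficiently generated evidence is hard to invert only if some form of one-way function exists (Impagliazzo and Luby 1989).

## Specification Scheme: Quantifiers and Aggregators

We adopt the scheme of Cozman and Mauá (2015). A network is a finite acyclic graph of relations, possibly including nullary ones. Each relation is either a *root*, whose ground atoms are independent and have a given rational probability, or is defined by a formula over its parents. The language $\mathsf{FFFOL}$ is function-free first-order logic with equality. Formulas may mention individuals, which denote fixed elements of the domain $[N]$.

Fix a set of *observed* relations. The evidence $\mathbf E$ gives the values of all their ground atoms, and is distributed as the network prescribes. Missing data are covered if the network decides what is missing: one observes a mask $m(\bar x)$ and the conjunction $m(\bar x)\wedge r(\bar x)$.

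For example, take roots $r$ and $e$ with probabilities $1/2$ and $1/10$, and observe
$$t(x,y,z)\Leftrightarrow r(x,y)\oplus r(y,z)\oplus r(z,x)\oplus e(x,y,z).$$
Adding $f(x)\oplus f(y)$ to $r(x,y)$ preserves both the prior and the evidence, for any Boolean function $f$. So each $r(x,y)$ with $x\ne y$ has posterior probability $1/2$, although these atoms are tightly constrained. Marginals say little here, and we want the joint posterior.

**Aggregators** An *aggregator* is a set $R\subseteq\mathbb N^d$, which we identify with its indicator function. For a set $\mathcal R$ of aggregators, $\mathsf{FFFOL}(\mathcal R)$ also allows formulas
$$R(\#\bar y_1\,\phi_1,\dots,\#\bar y_d\,\phi_d),\qquad R\in\mathcal R,$$
where $\#\bar y\,\phi$ counts the tuples $\bar y$ that satisfy $\phi$. We call $R$

- *Presburger* if it is a Boolean combination of linear inequalities and congruences with integer coefficients;
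- *periodic* if, for some $t$ and $q$, the value $R(k_1,\dots,k_d)$ depends only on the numbers $\min(k_i,t)$ and $k_i\bmod q$;
- *bounded* if, for some $t$, it depends only on the numbers $\min(k_i,t)$.

Bounded aggregators are expressible in $\mathsf{FFFOL}$. Parity is periodic but not bounded, and majority is Presburger but not periodic.

## First-Order Languages: Structure of the Posterior

We begin without quantifiers. A *local model* $\mathbb M$ has roots with probabilities in $(0,1)$, and observed relations defined from the roots by quantifier-free formulas without individuals. Ground $\mathbb M$ on all positive integers, and let $X$ be the array of all observed atoms. For a finite set $S$, let $Z_S$ and $X_S$ collect the root atoms and the observed atoms whose arguments all lie in $S$. Each value of $Z_S$ *produces* one value of $X_S$.

A root is *hidden* unless it is itself an observed relation. The *rank* of $\mathbb M$ is the largest arity of a hidden root, or $-1$ if there is none.

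**Links** For a finite set $T$, define a local model $\mathbb M^T$ on the elements outside $T$. Its relations arise from those of $\mathbb M$ by placing elements of $T$ in some, possibly none, of the argument positions. Its observed atoms are the observed atoms of $\mathbb M$, together with all root atoms that omit at least one element of $T$. Up to renaming, $\mathbb M^T$ depends only on $|T|$, and $\mathbb M^\emptyset=\mathbb M$.

The *link* of $v$ is $\mathbb M^{\{v\}}$. On a set $S$, its roots are $Z_{S+v}$ and its observations are $(Z_S,X_{S+v})$. If $\mathbb M$ has a hidden root, the link has smaller rank.

**Classes** Call two values of $Z_S$ equivalent if they give $X$ the same conditional distribution. Let $C_S$ be the equivalence class of $Z_S$.

**Lemma 1** *(a) Fix $m$. For $S\subseteq[n]$ of size $m$, the class $C_S$ can be recovered from $X_{[n]}$ with error probability exponentially small in $n$.*

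*(b) $C_S$ is almost surely a function of $X$, and $Z_S$ has the same distribution given $X$ as given $C_S$.*

*(c) If $S\subseteq S'$, then $C_{S'}$ determines $X_{S'}$ and $C_S$, and $\mu(C_{S'})=\mu(C_S)\,\mu(C_{S'}|Z_S)$.*

*Proof.* As $Z_S$ has finitely many values, there is a $t$ such that inequivalent values give different distributions to $X_{S\cup W}$, where $W$ is any set of $t$ further elements. Given $Z_S$, disjoint sets $W$ provide independent draws from this distribution. Choose the class whose distribution is nearest to the empirical one. Hoeffding's inequality gives (a).

By the Borel–Cantelli lemma, $C_S$ is almost surely a function of $X$. By definition, $Z_S$ and $X$ are independent given $C_S$. This gives (b).

For (c), equivalent values of $Z_{S'}$ give the same distribution to the functions $X_{S'}$ and $C_S$ of $X$, and these distributions are point masses. Also, $C_{S'}$ is a function of $X$, so $\mu(C_{S'}|Z_S)=\mu(C_{S'}|C_S)$. □

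We will reveal the elements one at a time. Step $k$ will fail with probability exponentially small in $k$, so the early steps may fail with constant probability. The remedy is to consider all rotations of the domain. Let $S_{i,k}$ be the arc $\{i,\dots,i+k-1\}$ of $[n]$, with addition modulo $n$.

**Lemma 2** *For $v\notin S$, let $D(S,v)$ be an event determined by $Z_{S+v}$, of probability at most $Ke^{-c|S|}$. There is a constant $m\ge6$ with the following property. Call $i\in[n]$ clean if none of the events $D(S_{i,k},i+k)$, $m\le k<n$, occurs. Then, except with exponentially small probability, at most $n/20$ indices are unclean.*

*Proof.* Condition on the nullary roots, which changes only $K$. Call the arc $S_{i,k+1}$ bad if $k\ge m$ and $D(S_{i,k},i+k)$ occurs. An arc of length $\ell$ is bad with probability at most $K'e^{-c\ell}$, for a constant $K'\ge1$. Disjoint arcs are bad independently.

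Scan the bad arcs by decreasing length, keeping each one that is disjoint from those already kept. Every bad arc meets a kept arc that is at least as long. So the number of unclean indices is at most three times the total length kept.

If more than $n/20$ indices are unclean, there is thus a family of at most $n/m$ disjoint bad arcs of total length above $n/60$. A family is determined by its starting points and its end points, so there are at most $(em)^{2n/m}$ families. The probability in question is at most
$$(em)^{2n/m}(K')^{n/m}e^{-cn/60},$$
which is exponentially small once $m$ is large. □

The next lemma is the main structural fact. Typically, the observations on $n$ elements already reveal everything that an infinite population would reveal about those elements.

**Lemma 3** *In every local model, $C_{[n]}$ can be recovered from $X_{[n]}$ with exponentially small error probability. Moreover, for nonempty $S$ and $v\notin S$, except with probability exponentially small in $|S|$,*
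$$\mu(X_{S+v}|Z_S)\le(1+|S|^{-2})\,\mu(C_{S+v}|Z_S).\tag{1}$$

*Proof.* We use induction on the rank. At rank $-1$, the variables $X_S$, $C_S$ and $Z_S$ determine one another, and there is nothing to prove.

Otherwise, let $X'_S=(Z_S,X_{S+v})$ and $C'_S$ be the observations and the class in the link of $v$. By induction, $C'_S$ can be recovered from $X'_S$. Markov's inequality then shows that, except with exponentially small probability, $\mu(C'_S|X'_S)\ge1-|S|^{-2}/2$, and hence
$$\mu(X'_S)\le(1+|S|^{-2})\,\mu(C'_S).$$
The class $C'_S$ determines $Z_S$. It also determines $C_{S+v}$, because the observed array of the link includes $X$. So $\mu(C'_S)\le\mu(Z_S)\mu(C_{S+v}|Z_S)$. Dividing by $\mu(Z_S)$ gives (1).

Apply Lemma 2 with $D(S,v)$ the failure of (1). Call a value $\gamma$ of $C_{[n]}$ *regular* if $\mathbb P(i\text{ is clean}\mid\gamma)\ge3/4$ for more than half of the indices $i$. Given an irregular value, the expected fraction of unclean indices exceeds $1/8$. That fraction then exceeds $1/20$ with probability at least $1/20$. Hence irregular values have exponentially small total probability.

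We claim that distinct regular values $\gamma,\gamma'$ cannot agree both on $X_{[n]}$ and on all the classes $C_{S_{i,m}}$. Suppose they do. Choose an index $i$ that is clean with probability at least $3/4$ under each of them. Let $x$ and $\gamma_0$ be the common values of $X_{[n]}$ and $C_{S_{i,m}}$, and let a subscript $k$ denote restriction to $S_{i,k}$. For values $z$ of $Z_{[n]}$ consistent with $x$ and $\gamma_0$, put
$$\nu(z)=\mu(z_m|\gamma_0)\prod_{k=m}^{n-1}\mu(z_{k+1}|z_k,x_{k+1})
=\frac{\mu(z)}{\mu(\gamma_0)\prod_{k=m}^{n-1}\mu(x_{k+1}|z_k)}.$$
The first expression describes a sequential experiment that may get stuck, so $\nu$ has total mass at most 1.

Now let $z\in\gamma$ be a value for which $i$ is clean. We have $\prod_{k\ge6}(1+k^{-2})\le e^{1/5}<5/4$. By (1) and Lemma 1(c), the last denominator is at most $\frac54\mu(\gamma)$. Therefore $\nu(\gamma)\ge\frac45\cdot\frac34=\frac35$. Likewise $\nu(\gamma')\ge\frac35$. As the classes are disjoint, this is a contradiction.

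To recover $C_{[n]}$, first recover the $n$ classes $C_{S_{i,m}}$ by Lemma 1(a). Then take the unique regular value that agrees with them and with $X_{[n]}$. □

## First-Order Languages: Sampling the Posterior

The recovery in Lemma 3 is not efficient. Our algorithms never compute a class; classes appear only in the analysis.

**Unary domain size** Consider two randomized polynomial-time algorithms. Algorithm $F$ receives a table $x$ of observed atoms on $[n]$. It returns a value $z$ of $Z_{[n]}$ that produces $x$, with a weight $w\in(0,\infty)$, or it fails, which counts as weight 0. Algorithm $G$ receives $z$ and returns a weight in $(0,\infty]$. The pair is *matched* if
$$w\,\Pr[F(x)=(z,w)]=\mu(z)\,\Pr[G(z)=w]\tag{2}$$
whenever $z$ produces $x$ and $w$ is finite. A matched pair is *good* if, for some integer constant $K\ge1$, the event $G(Z_{[n]})>Kn\,\mu(X_{[n]})$ has exponentially small probability.

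Matched pairs, and the averaging operations below, come from nested importance sampling (Naesseth, Lindsten, and Schön 2015; Lew, Cusumano-Towner, and Mansinghka 2022). Our task is to control the weights.

**Lemma 4** *Suppose a local model has a good pair. Then:*

*(a) For $0<\varepsilon<1$, $\mu(X_{[n]})$ can be estimated within a factor $1\pm\varepsilon$ in time polynomial in $n$ and $1/\varepsilon$. The failure probability is at most $\varepsilon^{-2}$ times an exponentially small function.*

*(b) There is a matched pair $(F^*,G^*)$ such that $G^*(Z_{[n]})\le(1+n^{-2})\mu(X_{[n]})$, except with exponentially small probability.*

*(c) A polynomial-time algorithm samples $Z_{[n]}$ given $X_{[n]}$, with exponentially small expected distance from the posterior.*

*Proof.* For a possible value $x$, put $\tau=Kn\mu(x)$ and $\beta=\Pr[G(Z_{[n]})>\tau\mid X_{[n]}=x]$. The average of $\beta$ over $x$ is exponentially small. By (2), the weight $W$ returned by $F(x)$ satisfies
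$$\mathbb E[W\,\mathbf 1_{W\le\tau}]=(1-\beta)\mu(x),\qquad\Pr[W>\tau]\le\beta\mu(x)/\tau\le\beta.$$
Let $\overline W$ be the mean weight of $L=\lceil K^2n^3/\eta^2\rceil$ independent runs, where $0<\eta<1$. Hoeffding's inequality, applied to the truncated weights, gives
$$\Pr\big[\,|\overline W-(1-\beta)\mu(x)|>\eta\mu(x)\,\big]\le L\beta+2e^{-2n}.\tag{3}$$
For (a), take $\eta=\varepsilon/2$, and bound the probability of $\beta>\varepsilon/2$ by Markov's inequality.

For (b), take $\eta=n^{-2}/2$. Let $F^*$ run $F$ a total of $L+1$ times, select a run with probability proportional to its weight, and return that run's $z$ with the mean weight. It fails if all runs fail. Let $G^*(z)$ return the mean weight of one run of $G(z)$ and $L$ runs of $F(x)$, where $z$ produces $x$.

Fix weights $w_0,\dots,w_L$ with mean $w$. The probability that $F^*$ sees these weights, obtains $z$ in run 0, and selects that run is
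$$\frac{\mu(z)\Pr[G(z)=w_0]}{w_0}\cdot\prod_{j=1}^L\Pr[W=w_j]\cdot\frac{w_0}{(L+1)w}.$$
Summing over the weights and over the $L+1$ symmetric choices of run proves (2). By goodness and (3), except with exponentially small probability,
$$G^*\le\tau/L+(1+\eta)\mu(x)\le(1+2\eta)\mu(x).$$

For (c), use (a) with $\varepsilon=1/2$ to obtain a number $\tau'\in[\tau,3\tau]$. Run $F(x)$ up to $n^2$ times. Accept an output $(z,w)$ with probability $w/\tau'$ if $w\le\tau'$, and reject it otherwise. By (2), one round accepts $z$ with probability $\mu(z)\Pr[G(z)\le\tau']/\tau'$. The first accepted value is therefore within distance $\beta$ of the posterior. Each round accepts with probability at least $(1-\beta)/(3Kn)$, so the overall probability of accepting nothing is exponentially small. □

**Lemma 5** *Every local model has a good pair.*

*Proof.* We use induction on the rank. At rank $-1$, let $F$ read $z$ from $x$, failing unless $z$ produces $x$. Both algorithms return the weight $\mu(z)$.

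Otherwise, let $(F^*,G^*)$ be the pair that induction and Lemma 4(b) provide for the link. We apply it to any set $S$ by numbering the elements of $S$ in increasing order. Together with (1), it gives
$$G^*(Z_{S+v})/\mu(Z_S)\le(1+|S|^{-2})^2\,\mu(C_{S+v}|Z_S),\tag{4}$$
except with probability exponentially small in $|S|$. Let $D(S,v)$ be the event that $Z_{S+v}$ takes a value for which (4) fails with probability above $|S|^{-2}$ over the coins of $G^*$. By Markov's inequality, Lemma 2 applies. Let $m$ be its constant; for $n<m$, use $n$ in place of $m$ below.

Define $F_1(x)$ as follows. Choose $i\in[n]$ uniformly, and let subscripts again denote restriction to $S_{i,k}$. Draw $z_m$ from the prior, failing unless it produces $x_m$. For $k=m,\dots,n-1$, run $F^*$ on $(z_k,x_{k+1})$ to obtain $(z_{k+1},w_k)$, failing if it fails. Return $z_n$ with weight
$$\prod_{k=m}^{n-1}w_k/\mu(z_k).$$
Let $G_1(z)$ choose $i$ uniformly, draw each $w_k$ from $G^*(z_{k+1})$, and return the same product.

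Given $i$, the probability that $F_1$ obtains $z$ with specified weights $w_k$ is
$$\mu(z_m)\prod_k\frac{\mu(z_{k+1})\Pr[G^*(z_{k+1})=w_k]}{w_k}
=\mu(z)\prod_k\frac{\Pr[G^*(z_{k+1})=w_k]}{w_k/\mu(z_k)}.$$
So $(F_1,G_1)$ is matched.

Suppose $z$ has at most $n/20$ unclean indices. With probability at least $\frac{19}{20}(1-\sum_{k\ge6}k^{-2})>\frac12$, algorithm $G_1$ chooses a clean index and (4) holds at every step. In that case Lemma 1(c) gives
$$G_1(z)\le\frac{25}{16}\cdot\frac{\mu(C_{[n]})}{\mu(C_{S_{i,m}})}\le K\mu(x),$$
where the classes are those of $z$, and $K=\lceil2/\min_{z_m}\mu(z_m)\rceil$ is a constant.

It remains to amplify the probability $1/2$. Let $G(z)$ return the harmonic mean $H$ of the weights $h_1,\dots,h_n$ of $n$ independent runs of $G_1(z)$. As $H\le n\min_jh_j$, we have $G(z)\le Kn\mu(x)$ except with probability $2^{-n}$.

Let $F(x)$ obtain $(z,h_1)$ from $F_1(x)$, draw $h_2,\dots,h_n$ from $G_1(z)$, and return $(z,H)$. Taking expectations over $n$ runs of $G_1(z)$, with $1/\infty=0$, we get
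$$\Pr[F(x)=(z,w)]=\mu(z)\,\mathbb E[h_1^{-1}\mathbf 1_{H=w}]=\mu(z)\Pr[H=w]/w.$$
The last step uses symmetry to replace $h_1^{-1}$ by $\frac1n\sum_jh_j^{-1}=1/H$. Thus $(F,G)$ is matched and good. The recursion has constant depth, so running times and the lengths of the rational weights are polynomial. □

**Binary domain size** When $N$ is written in binary, neither the evidence nor a sample can be listed. We therefore give the algorithm oracle access to $\mathbf E$ and ask for *local access* to a sample, in the spirit of Biswas, Rubinfeld, and Yodpinyanee (2020). The algorithm answers requests for ground atoms and may store its earlier work. All answers must belong to one random interpretation, whose distribution does not depend on the requests.

**Theorem 1** *Fix a network in $\mathsf{FFFOL}$ and a set of observed relations. There is a $c>0$ such that the following hold for all large $N$ and all $\varepsilon\in[e^{-cN},1/2]$.*

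*(a) An algorithm gives local access to a random interpretation, in time polynomial in $\log N$ and $\log(1/\varepsilon)$ per request. For all $\mathbf E$ outside a set of probability $\varepsilon$, the entire interpretation is within distance $\varepsilon$ of $\mathbb P(\cdot|\mathbf E)$.*

*(b) An algorithm estimates $\mathbb P(\mathbf E)$ within a factor $1\pm\varepsilon$, in time polynomial in $N$ and $1/\varepsilon$. It succeeds with probability at least $1-\varepsilon$ over $\mathbf E$ and its coins.*

*Proof.* Unfold the definitions, and replace roots of probability 0 or 1 by truth values. Absorb individuals into relation names, as in the construction of $\mathbb M^T$ but without observing more atoms, and split each quantifier into named and unnamed elements.

Each formula is now equivalent to a quantifier-free one in all structures that satisfy a certain finite set of extension axioms. These axioms fail with a probability $\delta$ that is exponentially small in $N$ (Glebskii et al. 1969; Fagin 1976). So, on the same roots, the network agrees with a local model $\mathbb M$ except with probability $\delta$.

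In particular, the two models give $\mathbf E$ the same probability up to a factor $1\pm\varepsilon/3$, except with probability $6\delta/\varepsilon$. Lemmas 4(a) and 5, with accuracy $\varepsilon/3$, then give (b) for small $c$.

For (a), let $\rho$ be the largest arity of a root. Let $A$ consist of the first $\ell=\lceil K\log(N/\varepsilon)\rceil$ elements, for a large constant $K$. They exist if $c$ is small. For each set $T$ of at most $\rho$ elements outside $A$, let the *block* $B_T$ consist of the root atoms whose set of arguments outside $A$ is exactly $T$. The blocks partition the root atoms.

Write $X^T$ for the observed array of $\mathbb M^T$. Its restriction $X^T_A$ consists of $X_{A\cup T}$ and the blocks $B_{T'}$ with $T'\subsetneq T$.

To generate $B_T$, first generate or look up those smaller blocks, and read $X_{A\cup T}$ from the oracle. Then run the sampler of Lemma 4(c) for $\mathbb M^T$ on $A$ and store the resulting block, using arbitrary values if it fails. A requested atom depends on a constant number of root atoms, and each of these needs at most $2^\rho$ blocks. This gives the running time. Each block uses its own coins, so the order of requests is irrelevant.

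To bound the error, list the sets $T$ by nondecreasing size. Let $Y_T$ consist of all the evidence and all blocks before $B_T$. No earlier set contains $T$, so $Y_T$ is a function of $X^T$. Also, $Y_T$ determines $X^T_A$.

Apply Lemmas 1(b) and 3 to $\mathbb M^T$. They show that the distribution of $B_T$ given $X^T$ equals a distribution $\kappa(X^T_A)$ depending only on $X^T_A$, except with a probability $\delta'$ that is exponentially small in $\ell$. By averaging, the distributions of $B_T$ given $Y_T$ and given $X^T_A$ are each within expected distance $\delta'$ of $\kappa(X^T_A)$. Our rule for drawing $B_T$ is therefore within exponentially small expected distance of the true conditional distribution given $Y_T$.

Couple the true and the generated blocks one at a time. There are at most $(N+1)^\rho$ blocks, so the total error is at most $\varepsilon^2/2$ when $K$ is large. Passing from $\mathbb M$ to the original network adds $2\delta\le\varepsilon^2/2$. The expected distance from the posterior is at most $\varepsilon^2$, and Markov's inequality gives (a). □

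The proof reverses the arcs of the network. Up to a small error, the posterior is another Bayesian network of constant depth, with one shared conditional distribution for each value of $|T|$. Conditioning on a reference set such as $A$ is familiar from exchangeable arrays (Aldous 1981; Austin and Tao 2010). Here Lemma 3 shows that a logarithmic set suffices, and Lemma 5 makes the conditional distributions efficient.

## Languages with Aggregators: Cryptographic Hardness

Let $b$ be a nullary root of probability $1/2$, and let $\mathcal N$ be an infinite set of domain sizes. A network, with its observed relations, *conceals $b$ on $\mathcal N$* if, as $N\to\infty$ in $\mathcal N$:

- some function of $\mathbf E$ equals $b$ with probability $1-o(1)$;
- every polynomial-size circuit family guesses $b$ from $\mathbf E$ with probability at most $1/2+o(1)$.

The first condition implies that $\mathbb P(b=1|\mathbf E)-b$ tends to 0 in probability. So no algorithm running in time polynomial in $N$ can approximate $\mathbb P(b=1|\mathbf E)$ within $1/3$ with probability $2/3$. Nor can it sample the posterior within expected distance $1/3$.

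For large $N$, any affine combination of counts $\#y\,\phi$, with coefficients in $\mathbb N$, can serve as an argument of an aggregator. Indeed, existentially quantify a few distinct elements $z_j$. A constant is the number of solutions of $y=z_1\vee\dots\vee y=z_j$. A sum is the number of pairs $(x,y)$ satisfying $\bigvee_j(x=z_j\wedge\phi_j(y))$.

**Periodic aggregators** These let a network write down noisy linear equations.

**Lemma 6** *Let $R$ be periodic but not bounded. There is a prime $p$ such that, under $\mathsf{LPN}_p$, some network in $\mathsf{FFFOL}(\{R\})$ conceals a bit on all large domain sizes.*

*Proof.* Let $t$ be a threshold for the periodicity of $R$. If $R$ were eventually constant on every axis-parallel line, it would be constant from $t$ onward on each of them, and so bounded. Hence fixing all arguments but one yields a set $U\subseteq\mathbb N$ with least eventual period $q>1$. The values $U(k+t+j)$, $0\le j<q$, determine $k\bmod q$. We can thus count modulo a prime $p$ dividing $q$.

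Uniform elements of $\mathbb F_p$ can be defined from Boolean roots with rational probabilities. Define in this way a matrix $A$, with rows indexed by pairs of elements, and a vector $u$. The entry $\sum_kA_{ik}u_k$ is determined by the residues of the counts $\#k\,(A_{ik}u_k=a)$ for $a\in\mathbb F_p$. So we can define $y$ to be the noisy version of $Au$ when $b=1$, and a uniform vector when $b=0$. Observe $A$ and $y$.

By $\mathsf{LPN}_p$, the bit $b$ cannot be guessed efficiently. If $b=1$, the true $u$ satisfies about a fraction $1-\eta+\eta/p>1/p$ of the $N^2$ equations. If $b=0$, then with probability $1-o(1)$ all $p^N$ vectors satisfy a fraction $1/p+o(1)$, by Hoeffding's inequality and a union bound. So the evidence determines $b$ with probability $1-o(1)$. □

**Aggregators that are not periodic** Say that a language has a *sparse relation on $\mathcal N$* if it can specify a binary relation whose ground atoms are independent, with a common probability $\Theta(1/N)$ for $N\in\mathcal N$.

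It suffices to specify an event of probability $\Theta(N^{-1/2})$. One then conjoins two independent copies, and adds two arguments to every relation involved.

**Lemma 7** *Suppose $R\subseteq\mathbb N^d$ is not periodic. If $R$ is Presburger, then $\mathsf{FFFOL}(\{R\})$ has a sparse relation on all large domain sizes. If $d=1$, it has one on infinitely many domain sizes.*

*Proof.* Let $s$ and $t$ count the true atoms of two unary roots of probability $1/2$. Both $\mathbb P(s=t)$ and $\max_j\mathbb P(s=j)$ are $\Theta(N^{-1/2})$.

First let $R$ be defined by $L$ inequalities and by congruences modulo $q$. Write $e_i$ for the $i$th unit vector, and put
$$J_i=\{k:R(k)\ne R(k+qe_i)\}.$$
As $R$ is not periodic, $k_i$ is unbounded on $J_i$ for some $i$. Every Presburger set is a finite union of sets $a+\mathbb Nu^1+\dots+\mathbb Nu^j$ with $a,u^1,\dots,u^j\in\mathbb N^d$ (Ginsburg and Spanier 1966). So $J_i$ contains a ray $a+\mathbb Nu$ with $u_i>0$.

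On a line in direction $e_i$, each inequality changes truth value at most once, so $J_i$ has at most $qL$ points there. Consider the definable event
$$a+s\,u_ie_i+t\,(u-u_ie_i)\in J_i.$$
It holds when $s=t$, and for each $t$ it holds for at most $qL$ values of $s$. Its probability is $\Theta(N^{-1/2})$.

Now let $d=1$. Let $I_N$ be the set of integers within $\sqrt N$ of $N$. Let $\mathcal N$ contain those $N$ for which $R$, restricted to $I_N$, has no period at most $\sqrt N/2$.

Suppose $\mathcal N$ is finite, and let $q_N$ be the least period on $I_N$. For large $N$, the overlap of $I_N$ and $I_{N+1}$ has length at least $q_N+q_{N+1}$. It therefore has period $\gcd(q_N,q_{N+1})$ (Fine and Wilf 1965). The overlap contains a full period of each interval, so this gcd is a period of both, and $q_N=q_{N+1}$. Then $R$ is periodic, a contradiction. So $\mathcal N$ is infinite.

Using a root of arity 11, take further independent counts $a_{\bar z}$, distributed like $s$ and indexed by 10-tuples $\bar z$. Consider the event
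$$\forall\bar z:\ R(s+a_{\bar z})\leftrightarrow R(t+a_{\bar z}).$$
It holds when $s=t$, so we need only an upper bound on its probability.

Put $\Delta=\sqrt{N\ln N}$. Except with probability $2/N^2$, the count $t$ is within $\Delta$ of $N/2$. By Stirling's formula, each integer within $2\Delta$ of $N/2$ has binomial probability at least $N^{-9}$ for large $N$. So all these integers occur among the $a_{\bar z}$, except with exponentially small probability. Fix such counts $a_{\bar z}$, and fix $s$.

Suppose the event holds for two values $t<t'$ within $\Delta$ of $N/2$. For any $h\in I_N$, taking $a_{\bar z}=h-t$ gives $R(h)=R(h+t'-t)$. For $N\in\mathcal N$, this forces $t'-t>\sqrt N/2$.

A set with such gaps has binomial probability $O(N^{-1/2})$. To see this, discard the point nearest the mode on each side. Each remaining point is no more probable than any of the $\lfloor\sqrt N/2\rfloor$ integers next to it toward the mode, and these intervals are disjoint. The event thus has probability $\Theta(N^{-1/2})$ on $\mathcal N$. □

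**Lemma 8** *Suppose an extension of $\mathsf{FFFOL}$ has a sparse relation on $\mathcal N$. Under $\mathsf{PRG}$, some network in it conceals a bit on $\mathcal N$.*

*Proof.* We define an order, then a work tape, and then an encoded run of the generator $g$. All new roots have probability $1/2$, and all new definitions are first-order.

*The order.* Let $\mathsf{sp}$ be the sparse relation. Put $S_a=\{y:\mathsf{sp}(a,y)\}$ and $m=\lceil(\log N)^{2/5}\rceil$. The sets $S_a$ are independent, and each has size $m$ with probability $N^{-o(1)}$. So, with probability $1-o(1)$, some $S_a$ has size $m$. Fix one.

Take a ternary root $\mathsf{ord}$. Each relation $\mathsf{ord}(a',\cdot,\cdot)$ linearly orders $S_a$ with probability at least $2^{-m^2}=N^{-o(1)}$. So, with probability $1-o(1)$, one of them does.

Take a root $\mathsf{lab}$ of arity 4, and label each element $x$ by the restriction of $\mathsf{lab}(x,\cdot,\cdot,\cdot)$ to $S_a^3$. The labels are distinct except with probability $N^22^{-m^3}=o(1)$. Lexicographic comparison of labels is a first-order formula $x<_{a,a'}y$. Call $(a,a')$ *valid* if this formula linearly orders the whole domain. Validity is first-order, and a valid pair exists with probability $1-o(1)$.

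*The tape.* Take a binary root $\mathsf{bit}$. For a valid pair, let $P$ be the longest initial segment of the order such that every subset of $P$ is the trace $\{y\in P:\mathsf{bit}(x,y)\}$ of some $x$. This condition is first-order: it says that flipping any one position of a trace gives another trace.

With probability $1-o(1)$, every valid pair has $|P|\ge\lfloor\frac12\log_2N\rfloor$. Indeed, the failure probability is at most $N^2\sqrt N(1-N^{-1/2})^N$. Call the values of $\mathsf{sp},\mathsf{ord},\mathsf{lab},\mathsf{bit}$ *suitable* if this holds and a valid pair exists.

For suitable values, a tuple of fixed length can name a configuration of a given logspace machine. Cut the work tape into pieces of length $|P|$, and name each piece by the least element with that trace. Use the order for the state, the head positions and a time stamp. One step of the machine is then first-order definable.

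*The encoding.* For each valid pair, and each of $N$ repetitions, take fresh roots that hold a string $u$ of $N$ bits and a string $v$ of $N+1$ bits. The *message* is $g(u)$ if $b=1$, and $v$ if $b=0$. Each bit of the message is decided by a deterministic logspace machine reading $b$, $u$, $v$ and the position of the bit.

For each such bit, form the graph of time-stamped configurations. Its vertices are all tuples of a fixed length, in lexicographic order with the time stamp first. Reserve the first tuple as a source leading to the initial configuration, and the last as a sink reached from accepting configurations. All edges go forward, and the number of paths from source to sink is the message bit.

Over $\mathbb F_2$, add the identity to the adjacency matrix, and delete the first column and the last row. The resulting matrix $H$ has ones on its subdiagonal and zeros below. Its determinant is the number of those paths modulo 2.

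We now use the encoding of Ishai and Kushilevitz (2002). Let $M_1$ be a uniform upper unitriangular matrix. Let $M_2$ be uniform among the upper unitriangular matrices that differ from the identity only in the last column. Then $M_1HM_2$ has determinant $\det H$, and its distribution depends only on $\det H$. This is because $M_1$ and $M_2$ range over groups, whose row and column operations can clear every entry of $H$ except the subdiagonal and the top right corner.

Let fresh roots supply $M_1$ and $M_2$. Each entry of $M_1HM_2$ is a sum $\theta_1+\dots+\theta_J$ of first-order definable bits, indexed by pairs of vertices in lexicographic order. As in Applebaum, Ishai, and Kushilevitz (2006), we need not compute this sum. We instead define the *published bits*
$$\theta_j+\lambda_{j-1}+\lambda_j\qquad(1\le j\le J),$$
where $\lambda_0=\lambda_J=0$ and the other $\lambda_j$ are fresh root atoms. These bits are uniform subject to having the correct sum.

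Observe $\mathsf{sp},\mathsf{ord},\mathsf{lab},\mathsf{bit}$ and the published bits, with the latter set to false for invalid pairs. Fix suitable values of the four relations, which are independent of $b$. The remaining evidence determines all the messages, and can be sampled in polynomial time from the messages alone.

There are between $N$ and $N^3$ messages. If $b=1$, all lie in the range of $g$. If $b=0$, this has probability at most $2^{-N}$. So the evidence determines $b$ with probability $1-o(1)$.

Finally, suppose circuits guess $b$ with constant advantage on infinitely many sizes in $\mathcal N$. Hard-wire the best suitable values of the four relations. A hybrid argument over the messages then distinguishes $g(u)$ from uniform with advantage $\Omega(N^{-3})$, contradicting $\mathsf{PRG}$. □

We can now state the classification.

**Theorem 2** *Let $\mathcal R$ be a set of aggregators, each of which is Presburger or has a single argument.*

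1. *If all of them are bounded, Theorem 1 holds for every network in $\mathsf{FFFOL}(\mathcal R)$.*
2. *If one is periodic but not bounded, then there is a prime $p$ such that, under $\mathsf{LPN}_p$, some network in $\mathsf{FFFOL}(\mathcal R)$ conceals a bit on all large domain sizes.*
3. *If one is not periodic, then under $\mathsf{PRG}$ some network in $\mathsf{FFFOL}(\mathcal R)$ conceals a bit on infinitely many domain sizes, and on all large ones if that aggregator is Presburger.*

*Proof.* In the first case the aggregators can be rewritten in $\mathsf{FFFOL}$. The second case is Lemma 6. The third follows from Lemmas 7 and 8. □

The argument also covers two common probabilistic constructs. With the *mean* rule, an atom is true with probability equal to the fraction of elements that satisfy a formula (Jaeger 1997). With the *logistic* rule, its probability is $\sigma(k)=1/(1+e^{-k})$, where $k$ is a linear combination of counts with weights of either sign (Kazemi et al. 2014). In both cases, atoms are independent given their parents.

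**Corollary 1** *Under $\mathsf{PRG}$, adding either rule to $\mathsf{FFFOL}$ yields a network that conceals a bit on all large domain sizes.*

*Proof.* The mean over $z$ of the formula $z=y$ is $1/N$, which gives a sparse relation directly. For the logistic rule, take $s,t$ as in Lemma 7. Two atoms of probability $\sigma(s-t)$ disagree with probability
$$\sum_k2\sigma(k)\sigma(-k)\,\mathbb P(s-t=k)=\Theta(N^{-1/2}).$$
In both cases Lemma 8 applies. □

**Discussion** The table summarizes the results for typical evidence on fully observed relations. "Hard" means that some fixed network conceals a bit.

| Added to $\mathsf{FFFOL}$ | Posterior sampling | Assumption |
|---|---|---|
| Nothing, "at least $k$", Noisy-Or | polylogarithmic per atom | none |
| Counting modulo a prime $p$ | hard | $\mathsf{LPN}_p$ |
| Majority, mode, equality of counts | hard | $\mathsf{PRG}$ |
| Any non-periodic test on one count | hard for infinitely many $N$ | $\mathsf{PRG}$ |
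| Mean or logistic rule | hard | $\mathsf{PRG}$ |

Worst-case data complexity is #P-hard in every row, so it does not reveal this border. Nor can the restriction to typical evidence be dropped from Theorem 1. Give each element one of three hidden colors, and observe a random subgraph of the pairs whose colors differ. An arbitrary graph has positive probability exactly when it is 3-colorable.

## Conclusion

We have located a border of tractability for relational Bayesian networks that generate their own evidence. All of first-order logic lies on the easy side, even with domain size in binary notation. Under the stated assumptions, every single-count or Presburger aggregator that is not first-order lies on the hard side.

Several questions remain. The constants in Theorem 1 depend on the network, and we give no explicit bound on them; such bounds are needed for a study of combined complexity. We have not classified aggregators on several counts outside Presburger arithmetic, nor observation patterns chosen by an adversary. It would also be valuable to base the periodic case on a generic assumption such as $\mathsf{PRG}$.
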